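\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{The Price of Unrolling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable recurrent network of width $n$ is well approximated by unrolling it for
$k$ steps, at a cost of about $n^2k$ weights. We study how far this cost can be
reduced. For ReLU networks, we prove that in general it cannot. We construct a
stable model for which every feed-forward ReLU network as accurate as the
unrolled one has $\Omega(n^2k)$ weights, whatever its depth, wiring and
numerical precision. For $\tanh$ networks, the dependence on $k$ improves
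exponentially. Every stable $\tanh$ model has a causal convolutional
approximation with $O(n^4\log^2 k)$ weights beyond the input layer, however
close the model is to instability, and $\Omega(\log k)$ weights are necessary.
The construction also evaluates stable and orthogonal $\tanh$ networks with a
number of parallel scans that depends on neither the memory of the model nor the
length of the sequence.
\end{abstract}

\section{Introduction}
Feed-forward models compete with recurrent ones on many sequence tasks
\cite{wavenet, dauphin, bai}. Miller and Hardt \cite{mh} offered an explanation.
If the state-transition map is a $\lambda$-contraction, then running the model
on the last $k$ inputs alone changes its state by $O(\lambda^k)$, and this
truncated model is a feed-forward network.

The explanation is expensive. The unrolled network holds $k$ copies of the
recurrent matrix, whereas a dilated convolutional network reaches $k$ inputs with
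about $\log k$ layers. Miller and Hardt point out this factor of $k$ and leave
more parsimonious approximations as an open problem \cite[Section~5]{mh}.
\begin{center}
\emph{Must a feed-forward approximation pay for the recurrent weights once per
step of memory?}
\end{center}
We show that the answer depends on the non-linearity.

We first prove that unrolling is optimal for a stable ReLU network. The two
standard techniques do not reach this conclusion. Counting parameters gives at
most $n^2$, and counting linear regions gives at most $nk$. Nor is it true that
$k$ multiplications by one matrix always cost $k$ times as much as one, since
fast matrix multiplication does better when the vectors are available together
\cite{strassen}. Our proof uses the fact that a recurrent network produces its
vectors one after another.

We then show that $\tanh$ networks behave very differently. The function $\tanh$
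departs from linearity only where it also contracts. Consequently, a suitably
damped linearization makes steady progress from any estimate of the trajectory,
even when $\lambda=1$. Each linearized model is solved by a short stack of dilated
convolutions.

\subsection{Contributions}
\begin{enumerate}
\item We give an unconditional $\Omega(n^2k)$ lower bound for feed-forward ReLU
networks of arbitrary depth with arbitrary real weights
(Theorem~\ref{thm:relu}). For every $\lambda$, it applies to implementations of
the truncated model. For $\lambda\le 2^{-\Theta(n^2)}$, it applies to all networks
that meet the error bound of truncation.
\item We approximate every $\tanh$ network with $\norm W\le\lambda\le1$ to error
$\min\{\lambda^k,k^{-1/2}\}$ by a convolutional network whose size grows as
$\log^2k$ (Theorem~\ref{thm:tanh}). Growth as $\log k$ is necessary
(Proposition~\ref{prop:log}). For ReLU, convolutional networks with polynomial
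context need $\Omega(k/\log k)$ weights, already at $\lambda=1/2$.
\item We prove that a damped Newton method evaluates these $\tanh$ networks to
accuracy $\eps$ with $O(n\log(1/\eps))$ linear scans, starting from zero
(Proposition~\ref{prop:scans}). The earlier global guarantees we know of degrade
with the sequence length or require strong contraction.
\end{enumerate}

\section{Recurrent and Feed-forward Models}
\label{sec:models}
In this section, we fix the models and say how weights are counted. Norms are
Euclidean for vectors and spectral for matrices. All hidden constants are
absolute.

\subsection{Stable recurrent networks}
For a point-wise non-linearity $\rho\in\{\relu,\tanh\}$, the state
$h_t\in\reals^n$ follows
\begin{align}
h_t=\rho(Wh_{t-1}+Ux_t),\qquad x_t\in\reals^d. \label{eq:rnn}
\end{align}
We pad with zeros, so $x_t=0$ and $h_t=0$ for $t\le0$. A bias can be supplied by
an input coordinate. The network is \emph{$\lambda$-stable} if
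$\norm W\le\lambda<1$.

The \emph{truncated model} $h_t^k$ runs \eqref{eq:rnn} from the zero state at time
$t-k$. If $\norm U\le1$ and all $\norm{x_t}\le1$, then by \cite[Lemma~1]{mh},
\begin{align}
\norm{h_t-h_t^k}\le\lambda^k/(1-\lambda). \label{eq:trunc}
\end{align}

\subsection{Counting weights}
\begin{defn}
A \emph{feed-forward $\rho$-network} is a finite acyclic graph whose sources are
coordinates of $x_t,x_{t-1},\dots$. Every other node, called a unit, applies
$\rho$ or the identity to an affine function of its predecessors. The number of
weights is the number of edges.
\end{defn}

\begin{defn}
A \emph{convolutional $\rho$-network} is a list of scalar sequences
$z^1,z^2,\dots$, called channels, that begins with the input coordinates. Every
later channel has the form
\[
z^i_t=\rho_i\Big(\beta_i+\sum_\ell w_{i\ell}\,z^{j(i,\ell)}_{t-\delta(i,\ell)}\Big),
\qquad j(i,\ell)<i,\quad\delta(i,\ell)\in\{0,1,2,\dots\},
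\]
where $\rho_i$ is $\rho$ or the identity. The number of weights is the number of
coefficients $w_{i\ell}$. The network has \emph{context} $K$ if the delays
$\delta$ along every path sum to less than $K$.
\end{defn}

In both cases some units or channels are designated as outputs. A network has
\emph{error} $\eps$ if its output is within $\eps$ of $h_t$ for all $t$ and all
input sequences under consideration. A convolutional network shares weights
across time. Neither model shares them across depth.

Unrolling uses at most $(n^2+nd)k$ weights in either model. For a linear
dynamical system this is wasteful. There $h_t^k=\sum_{j<k}W^jUx_{t-j}$ takes
$ndk$ weights as a feed-forward network, and repeated doubling reaches the
accuracy \eqref{eq:trunc} with $O(nd+n^2\log k)$ convolutional weights. We ask
which of these savings survive the non-linearity.

\section{Unrolling Is Optimal for a Stable ReLU Network}
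\label{sec:relu}
In this section, we construct a stable network that consults a table of $n^2$
numbers again and again. Each address depends on the low-order digits left over
from the previous lookup. We show that a feed-forward network must pay for the
table every time. All proofs are in the appendix.

\subsection{Repeated table lookup}
Let $n\ge3$ and $N=n^2$, and let $G$ be a multiple of $4N$. Divide $[0,1]$ into
$G$ closed \emph{cells} of length $1/G$. For $a,b\in\{0,\dots,n-1\}$ define the
disjoint \emph{slots}
\[
J_{ab}=\frac an+\frac b{2N}+\Big[0,\frac1{4N}\Big].
\]
A \emph{table} chooses one cell $[z_{ab},z_{ab}+1/G]$ in each slot.

\begin{lemma}\label{lem:lookup}
For every table, a ReLU network with three hidden layers and $6n+3$ hidden units
computes a function $F\colon\reals\to\reals$ with $F(s)=G(s-z_{ab})$ on each
$J_{ab}$. Its coefficients have magnitude $O(G)$, and one unit of its first
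layer is $\relu(s)$.
\end{lemma}

Thus $F$ stretches each chosen cell onto $[0,1]$. Wiring the three layers in a
cycle gives a recurrent network that iterates $F$. Since ReLU is positively
homogeneous, scaling the weights makes this network stable.

\subsection{Small networks miss a cell}
Consider a few consecutive units of a feed-forward network, on an interval of
inputs where all earlier units are affine. They form an object of the following
kind. A \emph{gadget} of size $m$ is a list of functions of $y\in[0,1]$,
\[
u_i=\rho_i\big(\alpha_i+\beta_iy+c_iu_{p(i)}+c_i'u_{q(i)}\big),\qquad i=1,\dots,m,
\]
where $u_0=0$, $0\le p(i),q(i)<i$, and each $\rho_i$ is ReLU or the identity. A
gadget can have exponentially many breakpoints, but it has only $4m$ parameters
with which to place them.

\begin{lemma}\label{lem:miss}
For some $G=2^{O(N)}$ there is a table with the following property. For every
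gadget of size $\lfloor N/8\rfloor$, there is a chosen cell on which all functions
of the gadget are affine.
\end{lemma}

\subsection{The lower bound}
Order the units of a feed-forward network topologically. By
Lemma~\ref{lem:miss}, we can restrict the input to a chosen cell on which the
first $\lfloor N/8\rfloor$ units are affine. This costs the recurrent network one
application of $F$, after which its state again ranges over all of $[0,1]$. We
then repeat the argument with the next group of units. A small network becomes
entirely affine while the recurrent network is still non-linear.

\begin{thm}\label{thm:relu}
For every $n\ge3$ there is $\delta_n\in[2^{-O(n^2)},1/2]$ such that, for every
$\lambda\in(0,1)$, some $\lambda$-stable ReLU network of width $6n+3$, with $d=2$
and $\norm U\le1$, has the following properties. Let $k\ge7$, let
$\eps=(\lambda\delta_n)^k$, and consider inputs with $\norm{x_t}\le1$.
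\begin{enumerate}
\item[(i)] Every feed-forward ReLU network with error $\eps$ has at least
$n^2k/144$ weights.
\item[(ii)] Every convolutional ReLU network with error $\eps$ and context $K$
has at least $k/(2\log_2(K+1))$ weights.
\end{enumerate}
The same bounds hold if the target is $h_t^k$ in place of $h_t$.
\end{thm}

In particular, for every $\lambda$, unrolling is within a constant factor of the
smallest feed-forward implementation of this truncated model. If
$\lambda\le\delta_n$, then by \eqref{eq:trunc} truncation to $2k+1$ steps has error
$\eps$. In that case the smallest feed-forward approximation of any kind has
$\Theta(n^2k)$ weights, for every $k\ge7$. Finally, taking $n=3$ and
$\lambda=1/2$ in (ii) shows that error $\lambda^k$ requires $\Omega(k/\log k)$
convolutional weights when the context is polynomial in $k$.

\section{Stable $\tanh$ Networks Have Small Convolutional Approximations}
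\label{sec:tanh}
In this section, $\rho=\tanh$ and $\norm W\le\lambda\le1$. The value $\lambda=1$
is allowed, so orthogonal networks are included. The inputs need not be bounded.

\subsection{Damped linearization}
An \emph{estimate with error $r$} is a sequence $g$ with $g_t=0$ for $t\le0$ and
$\norm{g_t-h_t}\le r$ for all $t$. Given an estimate and a damping parameter
$\mu\in[0,1]$, put
\[
y_t=\tanh(Wg_{t-1}+Ux_t),\qquad D_t=\mathrm{diag}(1-y_{t,i}^2),
\]
and define a new estimate by $g'_t=0$ for $t\le0$ and
\begin{align}
g_t'=y_t+(1-\mu)D_tW(g'_{t-1}-g_{t-1}). \label{eq:step}
\end{align}
This recurrence is linear in $g'$. The choice $\mu=1$ is one layer of unrolling,
and $\mu=0$ is Newton's method \cite{lim, deeppcr}. Damping of this kind was
proposed by Gonzalez et al.\ \cite{elk}. What we add is a schedule for $\mu$ and
a rate that does not depend on $\lambda$.

The analysis rests on a scalar inequality. Below, $1-\sigma$ is the secant slope
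of $\tanh$ between the true and the estimated pre-activation, and $1-\theta$ is
the tangent slope at the estimate.

\begin{lemma}\label{lem:scalar}
For $a,v\in\reals$, let $\sigma=\int_0^1\tanh^2(a+\xi v)\,d\xi$ and
$\theta=\tanh^2(a+v)$. Then $\sigma\ge v^2/(32+2v^2)$, and for every $w\in\reals$,
\[
\big((1-\sigma)v+(1-\theta)w\big)^2\le(1-\sigma)(v+w)^2+7v^2w^2.
\]
\end{lemma}

The first inequality says that an error of size $r$ decays at rate about $r^2/n$
per time step. The second says that linearization injects error at rate about
$r^2$. The two rates have the same power of $r$. Damping by $\mu\approx r^2$
therefore absorbs the linearization error and retains a fraction of the decay
that does not depend on $r$.

\begin{lemma}\label{lem:step}
Suppose $g$ has error $r>0$.
\begin{enumerate}
\item[(a)] If $\mu=1$ and $r^2\le n$, then $g'$ has error
$\min\{\lambda r,\,(r^{-2}+\frac1{34n})^{-1/2}\}$.
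\item[(b)] If $\mu=8r^2$ and $r\le1/4$, then $g'$ has error
$(1-\frac1{1056n})\,r$.
\item[(c)] If $\mu=0$, $\lambda\le1-\frac1{2k}$ and $r^2\le\frac1{56k}$, then $g'$
has error $8\sqrt k\,r^2$.
\end{enumerate}
\end{lemma}

The zero sequence has error $\sqrt n$. By part (a), $544n$ steps reduce the error
to $1/4$, and part (b) applies from then on. This proves the following.

\begin{prop}\label{prop:scans}
Let $\norm W\le1$ and $0<\eps\le1/2$. Starting from $g=0$, a fixed schedule of
$O(n\log(1/\eps))$ steps \eqref{eq:step} produces an estimate with error $\eps$,
for every input sequence of every length.
\end{prop}

\subsection{From linear recurrences to convolutions}
One step \eqref{eq:step} can be carried out to sufficient accuracy by $O(\log k)$
convolutional layers with dilations $1,2,4,\dots$, each of which multiplies two
$n\times n$ matrices. We use part (b) until the error is about $k^{-1/2}$ and
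finish with part (c).

\begin{thm}\label{thm:tanh}
Let $\norm W\le\lambda$ with $0<\lambda\le1$, and let $k\ge\max\{n,2\}$. There is
a convolutional $\tanh$-network with $nd+O(n^4\log^2k)$ weights and context
$O(nk\log k)$ that has error $\min\{\lambda^k,k^{-1/2}\}$ on all input sequences.
\end{thm}

The dependence on $k$ is optimal up to the exponent of the logarithm.

\begin{prop}\label{prop:log}
Let $0<\lambda\le1$ and $h_t=\tanh(\lambda h_{t-1}+x_t)$ with scalar inputs
$|x_t|\le1$. A convolutional network with any non-linearity and error
$\min\{\lambda^k,k^{-1/2}\}$ has at least $\frac12\log_2k-O(1)$ weights.
\end{prop}

\section{How parsimonious can a feed-forward model be?}
Stability alone does not guarantee anything smaller than the unrolled network.
For $\tanh$, however, long memory is almost free: the size needed by a
convolutional network grows polylogarithmically with $k$.

Our results have limits. The bound $\Omega(n^2k)$ concerns very high accuracy, and
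it matches \eqref{eq:trunc} only when $\lambda$ is exponentially small in $n^2$.
We do not know whether it holds at error $\lambda^k$ for constant $\lambda$ and
large $k$. Theorem~\ref{thm:tanh} improves on unrolling only once $k/\log^2k$
exceeds a multiple of $n^2$, and a gap remains between $\log k$ and $\log^2k$. Its
proof simulates products by $\tanh$ units with large weights, which a network
with multiplicative gates would not need. Finally, all our results concern
inference. They do not say that gradient descent finds these networks.

\section{Related Work}
The closest work is that of Miller and Hardt \cite{mh}, whose construction we
take as the baseline. Hanson and Raginsky \cite{hr} show that temporal
convolutional networks approximate general systems with approximately finite
memory, with size bounds exponential in the context length.

Theorem~\ref{thm:relu}(ii) is Telgarsky's argument of counting linear pieces
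\cite{telgarsky}, adapted to convolutions. Lower bounds from the number of
parameters go back to Warren \cite{warren} and Goldberg and Jerrum \cite{gj},
and Lemma~\ref{lem:miss} is of this type. That a few layers of width $O(n)$ can
store $n^2$ breakpoints is known; see \cite{daub}. The new step in part (i) is to
charge for the same $n^2$ parameters $\Omega(k)$ times, by a restriction argument
in the spirit of gate elimination for Boolean circuits. Recent work on looped
networks \cite{loops} finds the trade-off between parameters and module calls
for approximating Lipschitz functions. Our bound instead concerns the cost of
removing the loop from one fixed network.

Evaluating a recurrent model by Newton's method and parallel scans is due to Lim
et al.\ \cite{lim} and Danieli et al.\ \cite{deeppcr}. Gonzalez et al.\ \cite{elk}
prove convergence within $T$ iterations on sequences of length $T$. Gonzalez,
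Kozachkov et al.\ \cite{pred} prove a global linear rate and interpret a stable
model as a stack of logarithmically many linear systems. The constant in their
rate can be exponential in $T$, and they control it for sufficiently
contracting models. Their basin of quadratic convergence also shrinks as
$\lambda\to1$. Proposition~\ref{prop:scans} removes both dependences for $\tanh$
networks, at the price of a factor $n$. Without stability, Merrill et al.\
\cite{merrill} give complexity-theoretic barriers to parallelizing non-linear
recurrences.

Polynomial forgetting at $\norm W=1$, as in Lemma~\ref{lem:step}(a), was observed
by Mayer \cite{mayer}. Lemma~\ref{lem:step}(b) is analogous to the linear
convergence of regularized Newton methods on uniformly convex functions
\cite{dn}, although there is no objective here and the error is controlled
uniformly in time. We use the recursive doubling of Kogge and Stone \cite{ks}
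and a standard simulation of products by smooth units \cite{ltr}.

\appendix
\section{Proofs from Section~\ref{sec:relu}}

\subsection{The lookup network}
\begin{proof}[Proof of Lemma~\ref{lem:lookup}]
If $a,i$ are integers and $u\in[2a,2a+1]$, then
\begin{align}
\relu(u-2i+1)-\relu(u-2i)=1[a\ge i]. \label{eq:ramp}
\end{align}
Let $s\in J_{ab}$. Each layer has one unit that carries $s\ge0$ forward.

Since $2ns\in[2a,2a+1]$, the first layer uses $2n$ further units to evaluate
\eqref{eq:ramp} at $u=2ns$ for $i=0,\dots,n-1$. Every function of $a$ is then a
linear combination of first-layer units.

Since $4N(s-a/n)\in[2b,2b+1]$, the second layer uses $2n$ units to do the same
for $b$. It uses $n$ more to hold the non-negative numbers
$z_{a0},\dots,z_{a,n-1}$.

The third layer has the $n$ units $\relu(z_{aj}+1[b=j]-1)$. All $z_{aj}$ lie in
$[0,1]$, so these units sum to $z_{ab}$. Hence $G(s-z_{ab})$ is a linear function
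of the third layer. The widths are $2n+1$, $3n+1$ and $n+1$, and all coefficients
are $O(N+G)=O(G)$.
\end{proof}

\subsection{A table that every gadget misses}
We use Warren's bound \cite{warren} in the form given in \cite{gj}: $L\ge v$ real
polynomials of degree at most $D$ in $v$ variables take at most $(8eDL/v)^v$ sign
patterns in $\{-,0,+\}^L$.

\begin{proof}[Proof of Lemma~\ref{lem:miss}]
Let $m=\lfloor N/8\rfloor\ge1$. The \emph{pattern} of a gadget at $y$ is the set of
indices $i$ whose pre-activation is positive. For $P\subseteq\{1,\dots,m\}$, let
$\pi_{i,P}(y)$ be the $i$th pre-activation after the ReLUs with index in $P$ are
replaced by the identity and the other ReLUs by zero. It is affine in $y$, and it
is a polynomial of degree at most $m$ in the $4m$ parameters.

By induction on $i$, the pattern at $y$ equals $P$ if and only if
$\pi_{i,P}(y)>0$ for $i\in P$ and $\pi_{i,P}(y)\le0$ for $i\notin P$. So the points
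with a given pattern form an interval, and every $u_i$ is affine on it. Call a
cell \emph{cut} if its endpoints have different patterns. A gadget cuts at most
$2^m$ cells and is affine on every other cell.

There are at most $(2m^2)^m$ choices of the wiring $(\rho_i,p(i),q(i))_{i\le m}$.
Given the wiring, the set of cut cells is determined by the signs of the
$(G+1)m2^m$ polynomials $\pi_{i,P}(j/G)$. By Warren's bound, the number of
possible sets of cut cells is at most
\[
(2m^2)^m\big(2em2^m(G+1)\big)^{4m}.
\]
Each such set contains all the chosen cells of at most $2^{mN}$ tables. Since
$4m\le N/2$, at most $2^{CN^2}G^{N/2}$ tables have all their cells cut by a single
gadget, where $C$ is an absolute constant. There are $(G/4N)^N$ tables in total.
For $G=4N\cdot2^{C'N}$ with a large enough integer constant $C'$, the second
number exceeds the first.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}
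\begin{proof}
Fix the table of Lemma~\ref{lem:miss} and the network of Lemma~\ref{lem:lookup}.
Let $(A_j,b_j)$ be the weights and biases of layer $j$, and let $c$ be the output
vector. Consider the recurrent network with input $(\xi_t,\beta_t)$ and state
$\bar h=(\bar h^1,\bar h^2,\bar h^3)$ given by
\begin{align*}
\bar h^1_t&=\relu\big(A_1(c^\top\bar h^3_{t-1}+\xi_t)+b_1\beta_t\big),\\
\bar h^j_t&=\relu\big(A_j\bar h^{j-1}_{t-1}+b_j\beta_t\big),\qquad j=2,3.
\end{align*}
Its matrices $\bar W,\bar U$ have norm at most some $M\ge1$ with $M=2^{O(n^2)}$.
Feed it $\xi_1=s\in[0,1]$, $\xi_t=0$ for $t>1$, and $\beta_t=1$ for $t\ge1$. Then
$\bar h^1_{3R+1}$ is the first layer evaluated at the iterate $F^R(s)$, so one of
its coordinates is $\relu(F^R(s))$.

\paragraph{Making the network stable.}
Put $\gamma=\lambda/M$, $W=\gamma\bar W$, $U=\bar U/M$ and $\delta_n=1/(2M)$. This
network is $\lambda$-stable. On the inputs
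$x_t=\frac12\gamma^{t-1}(\xi_t,\beta_t)$, which have norm at most $1$, homogeneity
gives $h_t=\gamma^{t-1}\bar h_t/(2M)$.

Let $R=\lfloor(k-1)/3\rfloor\ge2$ and consider the time $t=3R+1\le k$. Here
$h_t^k=h_t$, and the scale factor $\gamma^{t-1}/(2M)$ is at least $\gamma^k/2$,
while $\eps=2^{-k}\gamma^k<\gamma^k/4$. So any network with error $\eps$ has an
output that, after rescaling, is a function $f$ with
\begin{align}
|f(s)-\relu(F^R(s))|<1/2\qquad\text{for all }s\in[0,1]. \label{eq:half}
\end{align}
All inputs of that network are affine functions of $s$. A unit or channel without
incoming weights is constant, so we absorb it into the biases.

\paragraph{Feed-forward networks.}
Suppose the network has $S$ weights. Replace each unit with $\ell>2$ predecessors
by a chain of $\ell-1$ units with two predecessors each, using identity units
for the partial sums. There are now at most $S$ units. Order them topologically
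and let $m=\lfloor N/8\rfloor$.

We construct intervals $I_0\supseteq I_1\supseteq\cdots$ such that $F^j$ is an
increasing affine bijection from $I_j$ onto $[0,1]$, and the first $jm$ units are
affine on $I_j$. Take $I_0=[0,1]$. On $I_j$, use $y=F^j(s)$ as the variable. The
inputs and the first $jm$ units are affine in $y$, so the next $m$ units form a
gadget (padded with zero functions if fewer remain). By Lemma~\ref{lem:miss},
they are affine on some chosen cell. Let $I_{j+1}$ be the preimage of this cell in
$I_j$. Since $F$ maps the cell affinely and increasingly onto $[0,1]$, the
induction continues.

If $S\le(R-1)m$, then $f$ is affine on $I_{R-1}$. On that interval $F^R$ takes the
values $0,1,0$ at the three points where $F^{R-1}$ equals
$z_{00}<z_{00}+1/G<z_{01}$. This contradicts \eqref{eq:half}. Hence
$S>(R-1)m\ge(k/9)(n^2/16)$, which proves (i).

\paragraph{Convolutional networks.}
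A network with $S$ weights has at most $S$ non-input channels. Computing $f$
requires each of them at no more than $K$ times. If the required values of the
earlier channels are affine on an interval, then the next channel divides it into
at most $K+1$ affine pieces. So $f$ has at most $(K+1)^S$ pieces.

On the other hand, $F^R$ increases from $0$ to $1$ on each of $N^R$ disjoint
intervals. By \eqref{eq:half}, no affine piece of $f$ contains the left endpoints
of two of them. Thus $S\log_2(K+1)\ge R\log_2N\ge k/2$, using $R\ge k/5$ and
$N\ge9$. This proves (ii).
\end{proof}

\section{Proofs from Section~\ref{sec:tanh}}
Since $|\sinh u|\ge|u|$, we have
\begin{align}
\tanh^2u\ge u^2/(1+u^2). \label{eq:tanh}
\end{align}

\subsection{The scalar inequality}
\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
If $v=0$, then $\sigma=\theta\in[0,1)$ and both claims are immediate. Let $v\ne0$.
At least half of all $\xi\in[0,1]$ satisfy $|a+\xi v|\ge|v|/4$. By
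\eqref{eq:tanh},
\[
\sigma\ge\tfrac12\tanh^2(v/4)\ge v^2/(32+2v^2)>0.
\]

Put $b=a+v$, so that $\sigma=\int_0^1\tanh^2(b-\xi v)\,d\xi$, and put
$q=|b|/(2|v|)$. The values $\xi\ge0$ with $|b-\xi v|<|b|/2$ lie in $(q,3q)$, and
this interval meets $[0,1]$ in measure at most $2/3$. Concavity gives
$\tanh(|b|/2)\ge\frac12\tanh|b|$. Hence $\sigma\ge\theta/12$.

Since $\tanh$ is $1$-Lipschitz, the triangle inequality in $L^2[0,1]$ gives
$|\sqrt\sigma-\sqrt\theta|\le|v|/\sqrt3$. Therefore
\[
(\sigma-\theta)^2=(\sqrt\sigma-\sqrt\theta)^2(\sqrt\sigma+\sqrt\theta)^2
\le\frac{v^2}3(1+\sqrt{12})^2\sigma\le7v^2\sigma.
\]
Finally,
\[
(1-\sigma)v+(1-\theta)w=(1-\sigma)(v+w)+\sigma\cdot\frac{(\sigma-\theta)w}\sigma.
\]
By convexity, the square of the right side is at most
$(1-\sigma)(v+w)^2+(\sigma-\theta)^2w^2/\sigma$.
\end{proof}

\subsection{One step of damped linearization}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
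Let $e=g-h$ and $e'=g'-h$. Fix $t\ge1$ and write
\[
v=We_{t-1},\qquad v'=We'_{t-1},\qquad w=(1-\mu)(v'-v),\qquad u=v+w.
\]
Then $\norm v\le\lambda r$ and $\norm{v'}\le\lambda\norm{e'_{t-1}}$. Let $\sigma_i$
and $\theta_i$ be as in Lemma~\ref{lem:scalar}, for the point
$(Wh_{t-1}+Ux_t)_i$ and the increment $v_i$. Since $\tanh'=1-\tanh^2$, we have
$(y_t-h_t)_i=(1-\sigma_i)v_i$ and $(D_t)_{ii}=1-\theta_i$. So \eqref{eq:step} reads
$e'_{t,i}=(1-\sigma_i)v_i+(1-\theta_i)w_i$, and Lemma~\ref{lem:scalar} gives
\begin{align}
\norm{e'_t}^2\le\norm u^2-\sum_i\sigma_iu_i^2+7r^2\norm w^2. \label{eq:energy}
\end{align}

\paragraph{(a)}
Here $w=0$ and $u=v$, so $\norm{e'_t}\le\lambda r$. By Cauchy--Schwarz and
$\norm v^2\le n$,
\[
\sum_i\sigma_iv_i^2\ge\sum_i\frac{v_i^4}{32+2v_i^2}
\ge\frac{\norm v^4}{32n+2\norm v^2}\ge\frac{\norm v^4}{34n}.
\]
The map $x\mapsto x-x^2/(34n)$ is increasing on $[0,n]$. Hence
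$\norm{e'_t}^2\le r^2(1-\frac{r^2}{34n})\le(r^{-2}+\frac1{34n})^{-1}$.

\paragraph{(b)}
Since $u=(1-\mu)v'+\mu v$ and $0<\mu\le1/2$,
\[
\norm u^2=(1-\mu)\norm{v'}^2+\mu\norm v^2-\mu(1-\mu)\norm{v'-v}^2
\le(1-\mu)\norm{v'}^2+\mu\norm v^2-\mu\norm w^2.
\]
Substituting into \eqref{eq:energy} and using $\mu=8r^2$,
\[
\norm{e'_t}^2\le(1-\mu)\norm{e'_{t-1}}^2+\mu\norm v^2
-\sum_i\big(\sigma_iu_i^2+r^2w_i^2\big).
\]
As $|v_i|\le r\le1/4$, both $\sigma_i$ and $r^2$ are at least $v_i^2/33$. As
$v_i=u_i-w_i$, we have $u_i^2+w_i^2\ge v_i^2/2$. The last sum is therefore at least
$\sum_iv_i^4/66\ge\norm v^4/(66n)$. The map $x\mapsto\mu x-x^2/(66n)$ is increasing
on $[0,r^2]$, so
\[
\norm{e'_t}^2\le(1-\mu)\norm{e'_{t-1}}^2+\mu r^2\Big(1-\frac1{528n}\Big).
\]
Since $e'_0=0$, induction on $t$ gives $\norm{e'_t}^2\le r^2(1-\frac1{528n})$.
Taking square roots proves the claim.

\paragraph{(c)}
Here $u=v'$ and $\norm w^2\le2\norm{v'}^2+2r^2$. By \eqref{eq:energy},
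\[
\norm{e'_t}^2\le(1+14r^2)\lambda^2\norm{e'_{t-1}}^2+14r^4.
\]
The first coefficient is at most $(1+\frac1{4k})(1-\frac1{2k})\le1-\frac1{4k}$.
Induction on $t$ gives $\norm{e'_t}^2\le56kr^4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tanh}}
\begin{proof}
We first allow \emph{product channels}, which multiply two earlier, possibly
delayed, channels and count as two weights. We remove them at the end. The
sequence $Ux_t$ is computed once, with $nd$ weights.

\paragraph{Implementing one step.}
A step with $\mu=1$ is implemented exactly with $O(n^2)$ weights. For general
$\mu$, the correction $\Delta=g'-g$ satisfies
\[
\Delta_t=A^0_t\Delta_{t-1}+c^0_t,\qquad A_t^0=(1-\mu)D_tW,\qquad c^0_t=y_t-g_t.
\]
Computing $A^0$ and $c^0$ takes $O(n^2)$ weights. Define
\[
A^{j+1}_t=A^j_tA^j_{t-2^j},\qquad c^{j+1}_t=c^j_t+A^j_tc^j_{t-2^j},
\]
where superscripts are indices. Each level takes $O(n^3)$ weights. By induction,
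$\Delta_t=A^j_t\Delta_{t-2^j}+c^j_t$ and $\|A^j_t\|\le((1-\mu)\lambda)^{2^j}$.

We stop after $J$ levels and use $g+c^J$ as the next estimate. It vanishes for
$t\le0$. If $g$ and $g'$ both have error $r$, then $\norm{\Delta_t}\le2r$, and so
\begin{align}
\norm{g_t+c^J_t-g'_t}\le2r\big((1-\mu)\lambda\big)^{2^J}. \label{eq:scan}
\end{align}
The step uses $O(n^3J)$ weights and increases the context by $O(2^J)$.

\paragraph{The schedule.}
We track an error bound $r$ that depends only on $n$, $k$ and $\lambda$.
\begin{enumerate}
\item Start from $g=0$ and take $544n$ steps with $\mu=1$. By
Lemma~\ref{lem:step}(a), we may then set $r=1/4$. This takes $O(n^3)$ weights and
context $O(n)$.

\item While $r>1/(10\sqrt k)$, take a step with $\mu=8r^2$ and the least $J$ such
that $2^J\ge\ln(4224n)/\mu$. The right side of \eqref{eq:scan} is at most
$r/(2112n)$. By Lemma~\ref{lem:step}(b), we may replace $r$ by
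$(1-\frac1{2112n})r$. There are $O(n\log k)$ such steps. Each has
$\mu=\Omega(1/k)$, so $J=O(\log k)$ because $k\ge n$. This phase takes
$O(n^4\log^2k)$ weights. The values $1/\mu$ form a geometric sequence with sum
$O(nk)$, so it adds $O(nk\log k)$ to the context.

\item Take one step with $\mu=1$, so that $r\le\lambda/(10\sqrt k)$. If
$\lambda>1-\frac1{2k}$, then $\lambda^k>1/2>r$, and we stop.

\item Otherwise, while $r\ge\lambda^k$, take a step with $\mu=0$ and
$J=\lceil\log_2k\rceil$. By Lemma~\ref{lem:step}(c), $g'$ has error
$8\sqrt kr^2\le r$. The right side of \eqref{eq:scan} is at most
$2r\lambda^k\le2r^2$. So we may replace $r$ by $10\sqrt kr^2\le r$. The quantity
$10\sqrt kr$ starts at most $\lambda$ and is squared in each step. Hence there are
at most $\lceil\log_2k\rceil$ steps. They take $O(n^3\log^2k)$ weights and context
$O(k\log k)$.
\end{enumerate}
The final bound $r$ is strictly less than $\min\{\lambda^k,k^{-1/2}\}$.

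\paragraph{Removing products.}
Since $\tanh''(1)\ne0$, Taylor's theorem shows that
\[
Q_\eta(u)=\frac{\tanh(1+\eta u)+\tanh(1-\eta u)-2\tanh1}{\eta^2\tanh''(1)}
\longrightarrow u^2\qquad(\eta\to0),
\]
uniformly on bounded sets. Replace each product $uv$ by
$(Q_\eta(u+v)-Q_\eta(u-v))/4$, which takes four $\tanh$ channels and $O(1)$
weights. The factors that occur are entries of $y$, $A^j$ and $c^j$, and these are
bounded uniformly over all inputs and times. All other channels are Lipschitz
functions of their predecessors. By induction along the list of channels, the
modified network converges to the original one as $\eta\to0$, uniformly over
inputs and times. A small enough $\eta$ gives the theorem.
\end{proof}

\subsection{Logarithmic size is necessary}
\begin{proof}[Proof of Proposition~\ref{prop:log}]
A path from the input to the output is determined by the set of weights it uses.
So the output of a network with $S$ weights depends on the input at no more than
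$2^S$ lags.

Compare the zero input, for which $h=0$, with the input that has $x_1=1$ and is
zero elsewhere. For the latter, \eqref{eq:tanh} gives $h_1^{-2}\le2$ and
$h_t^{-2}\le\lambda^{-2}h_{t-1}^{-2}+1$ for $t>1$. Hence
$h_{1+j}\ge\lambda^j/\sqrt{j+2}$. For every $j\ge0$ with $j+2<\sqrt k/4$,
\[
h_{1+j}>2\lambda^{k/2}k^{-1/4}\ge2\min\{\lambda^k,k^{-1/2}\}.
\]
The network must distinguish the two inputs at time $1+j$, so its output depends
on lag $j$. Therefore $2^S\ge\sqrt k/4-2$.
\end{proof}

\end{document}
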